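\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf\LARGE A Short Proof of the Coding Theorem for the\\
Common Information of $N$ Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a memoryless source with $N$ components on finite alphabets, a
theorem of Liu, Xu and Chen identifies Wyner's common information
with two rates: the least common rate of a Gray-Wyner code whose
total rate approaches the entropy, and the least rate of common
randomness for simulating the source. This paper proves the theorem
by a cycle of three short inequalities, in place of two achievability
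proofs and two converses. Their simulation criterion is normalized
divergence with the source as first argument. Under that criterion,
the decoders of a good code become a good simulator when they are
fed random messages and followed by slight noise. The proof needs
only basic entropy inequalities, the weak law of large numbers and
the compactness of a convex hull. The opposite order of the
divergence is treated separately by known arguments.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_N$ be dependent random variables on finite
alphabets. Their common information $C$ is the least information
that a variable $W$ must carry about them in order to make them
conditionally independent. Wyner \cite{Wyner} introduced it for
$N=2$ and showed that it equals two operational rates, $C_1$ and
$C_2$. Liu, Xu and Chen \cite{LXC} gave the theorem $C_1=C_2=C$ for
every $N$. The proofs known to us treat the two rates separately;
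see \cite{YTbook} for a survey.

\noindent{\bf The source coding rate $C_1$}

In the network of Gray and Wyner \cite{GW}, each decoder recovers one
component of the source from a common message and a private message.
The rate $C_1$ is the least common rate at which the total rate can
approach the joint entropy. In \cite{LXC}, the bound $C_1\le C$ is
obtained from the rate region of the network, using a random
codebook, joint typicality and random binning. The bound $C_1\ge C$
uses Fano's inequality together with the concavity and continuity of
an auxiliary function of two parameters. A textbook account for $N=2$
is in \cite[Sec.~14.2]{EK}. Li and El Gamal \cite{LE} derive
achievability from their strong functional representation lemma.

\noindent{\bf The simulation rate $C_2$}

Here $N$ independent processors share a uniform input, and the law
$Q$ of their outputs must approximate the law $P^n$ of the source.
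Wyner measures the discrepancy by $\frac1nD(Q\|P^n)$, as does
\cite{XLC}. Achievability then comes from a soft covering lemma,
which now has short proofs \cite{Hayashi,Cuff,HK}, and a second
converse is needed.

The definition in \cite{LXC} uses the other order,
$\frac1nD(P^n\|Q)$, and the proof for $C_2$ is given there by
reference to \cite{Wyner}. The order affects the argument, as
Section~III shows. For $N=2$, the converse in this order follows from
the converse of Yu and Tan for R\'enyi divergence of order $1/2$
\cite[Thm.~4]{YT}, which rests on an exponential strong converse.
Yu \cite{Yu} constructs simulators for R\'enyi divergences with the
source as first argument, using a random codebook for each type.

\medskip
In this paper we prove the theorem of \cite{LXC}, with its own
definitions, through the cycle
\begin{equation}\label{eq:cycle}
C\le C_2\le C_1\le C.
\end{equation}
The middle inequality is a direct conversion of a code into a
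simulator. It transfers achievability from coding to simulation, and
the converse from simulation to coding, so two of the usual four
arguments disappear. The remaining converse is a chain rule
computation, and the remaining construction is a greedy covering.
The proof uses no random codebook, binning, soft covering, method of
types or Fano inequality.

We have not found this conversion, or the cycle \eqref{eq:cycle}, in
earlier work. The tools are not new. Reading a code as a distribution
is the idea behind Kraft's inequality \cite[Ch.~5]{CT}, and the
processors of \cite{Yu}, which sample uniformly from conditional type
classes, are the closest to ours. The greedy rule is that of maximal
codes \cite{Feinstein} and set covering \cite{Lovasz}. In the
converse, we draw an index from its posterior as in \cite{Cuff}, and
a divergence pays for the loss of conditional independence as in the
change of measure method of \cite{TW}, which builds on work of Gu and
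Effros and of Oohama. The auxiliary variable is the usual one
\cite{Wyner,LXC}. The use of convex hulls for common information goes
back to Witsenhausen \cite{Wits}.

Section~II states the definitions and the theorem. Section~III gives
two examples and treats Wyner's original criteria, and Section~IV
concludes. The Appendix contains the whole proof of the theorem.

\section{Problem Statement and Main Results}
Write $Z=(X_1,\dots,X_N)$, and let $P$ be its distribution on the
finite set $\cZ=\cX_1\times\dots\times\cX_N$. Zero probabilities are
allowed. The common information is
\begin{equation}\label{eq:C}
C=C(X_1,\dots,X_N)=\inf I(Z;W),
\end{equation}
where $W$ ranges over finite-valued random variables, jointly
distributed with $Z\sim P$, such that
\begin{equation}\label{eq:ci}
P(x_1,\dots,x_N|w)=\prod_{i=1}^N P(x_i|w).
\end{equation}

A source block $Z^n=(Z_1,\dots,Z_n)$ has the product law $P^n$. We
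write $Z_j=(X_{1j},\dots,X_{Nj})$ and $X_i^n=(X_{i1},\dots,X_{in})$,
and we identify $Z^n$ with $(X_1^n,\dots,X_N^n)$. Logarithms are to
base $2$, and $[M]=\{1,\dots,M\}$. The next four definitions are
those of \cite{LXC}.

\begin{definition}
An $(n,M_0,\dots,M_N)$ {\em code} is an encoder
$f:\cZ^n\to[M_0]\times\dots\times[M_N]$ together with decoders
$g_i:[M_0]\times[M_i]\to\cX_i^n$, $i\in[N]$. With
$(m_0,\dots,m_N)=f(Z^n)$, its error probability $P_e$ is the
probability that $g_i(m_0,m_i)\ne X_i^n$ for some $i$.
\end{definition}

\begin{definition}
$C_1$ is the infimum of the numbers $R$ such that, for every
$\epsilon>0$, some code satisfies
\begin{equation}\label{eq:code}
\begin{gathered}
M_0\le2^{nR},\qquad P_e\le\epsilon,\\
\frac1n\sum_{i=0}^N\log M_i\le H(Z)+\epsilon.
\end{gathered}
\end{equation}
\end{definition}

\begin{definition}
An $(n,M,\Delta)$ {\em generator} is a family of distributions
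$q_i(\cdot|v)$ on $\cX_i^n$, for $i\in[N]$ and $v\in[M]$. Its common
input and its output have the joint law
\begin{equation}\label{eq:Q}
Q(v,z^n)=\frac1M\prod_{i=1}^Nq_i(x_i^n|v).
\end{equation}
With $Q(z^n)=\sum_vQ(v,z^n)$ denoting the output law,
\[
\Delta=\frac1nD(P^n\|Q)
=\frac1n\sum_{z^n}P^n(z^n)\log\frac{P^n(z^n)}{Q(z^n)}.
\]
\end{definition}

\begin{definition}
$C_2$ is the infimum of the numbers $R$ such that, for every
$\epsilon>0$, some generator has $M\le2^{nR}$ and
$\Delta\le\epsilon$.
\end{definition}

\begin{theorem}[Liu, Xu and Chen]\label{thm:main}
For every $N$ and every distribution $P$ on the finite set $\cZ$,
\[
C_1=C_2=C(X_1,\dots,X_N).
\]
\end{theorem}

The proof is in the Appendix. Its converse holds at every block
length, and its constructions work for all large $n$. So it does not
matter whether Definitions 2 and 4 ask for one block length or for
all large ones. Likewise, the converse produces a finite-valued $W$
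while the construction accepts any $W$, so allowing general alphabets
for $W$ in \eqref{eq:C} changes nothing.

\section{Examples and discussions}
The first example shows why a code should give a generator. Let
$X_i=(A_0,A_i)$, where $A_0,\dots,A_N$ are independent fair bits. The
natural code sends $A_0^n$ to all decoders and $A_i^n$ to decoder
$i$. If these messages are replaced by independent uniform ones, the
decoders output exactly $P^n$. For a general source, a code
satisfying \eqref{eq:code} has at most $2^{n(H(Z)+\epsilon)}$ message
tuples. Uniform messages therefore produce each correctly decoded
block with probability at least $2^{-n(H(Z)+\epsilon)}$. Such a lower
bound on $Q$ is just what a small $\Delta$ requires, and slight noise
takes care of the other blocks.

The second example shows that the order of the divergence matters to
the proof. Modify any generator so that each processor, independently
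and with probability $1-2^{-\sqrt n}$, discards its output and prints
a fixed sequence. The new output law is at least $2^{-N\sqrt n}Q$
pointwise, so $\Delta$ grows by at most $N/\sqrt n$. Yet the output
is now constant with probability tending to one. Thus a small
$\Delta$ does not make the entropies under $Q$ close to those of the
source. For this reason our converse works under $P^n$.

We now turn to the criteria used in \cite{Wyner,XLC}. Define $C_1'$
like $C_1$, with $P_e$ replaced by the expected fraction of the $nN$
letters that are decoded wrongly. Define $C_2'$ like $C_2$, with
$\Delta$ replaced by $\Delta'=\frac1nD(Q\|P^n)$. The following known
statement is not needed for Theorem~\ref{thm:main}. We prove it so
that both conventions are covered. For $C_2'$, the converse is the
standard one and the construction follows Hou and Kramer \cite{HK}.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, $C_1'=C_2'=C$.
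\end{proposition}

\begin{IEEEproof}
The proof of Theorem~\ref{thm:red} in the Appendix uses $P_e$ only to
bound the expected number of wrong letters. Hence
$C_2\le C_1'\le C_1$, and $C_1'=C$.

Take a generator with $M\le2^{nR}$ and $\Delta'\le\epsilon$, and let
$(V,Z^n)$ have the law \eqref{eq:Q}. Let $J$ be independent and
uniform on $[n]$, let $\bar Q$ be the law of $Z_J$, and put
$U=(V,J)$. The components of $Z_J$ are independent given $U$. Since
$\log P^n$ is a sum over letters,
\[
\Delta'=D(\bar Q\|P)+\Big[H(Z_J)-\frac1nH(Z^n)\Big].
\]
Both terms are nonnegative, so both are at most $\epsilon$. Also
$H(Z^n)\le\log M+H(Z^n|V)\le nR+nH(Z_J|U)$. Thus
$I(Z_J;U)\le R+\epsilon$, and $\bar Q\to P$ as $\epsilon\to0$.
Lemma~\ref{lem:limit} in the Appendix gives $C\le R$, so $C\le C_2'$.

Conversely, let $W$ satisfy \eqref{eq:ci}, let $R>I(Z;W)$, and put
$M=\lfloor2^{nR}\rfloor$. Draw $W^n(1),\dots,W^n(M)$ independently
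from $P_W^n$, and set $q_i(x_i^n|v)=P(x_i^n|W^n(v))$. Let $Z^n$ be
the output on input $1$, and let
$L=\log[P(Z^n|W^n(1))/P^n(Z^n)]$. By symmetry,
\begin{align*}
\E D(Q\|P^n)
&=\E\log\frac{\sum_vP(Z^n|W^n(v))}{MP^n(Z^n)}\\
&\le\E\log(1+2^L/M).
\end{align*}
This is Jensen's inequality, because given $(Z^n,W^n(1))$ each term
with $v\ne1$ has mean $P^n(Z^n)$. For large $n$ we have
$\log M\ge nI(Z;W)$, so the bound is at most $1+\E|L-nI(Z;W)|$. This
is $O(\sqrt n)$, since $L$ is a sum of $n$ bounded independent and
identically distributed (i.i.d.) terms of mean $I(Z;W)$. Some choice
of codewords therefore has $\Delta'=O(1/\sqrt n)$, and $C_2'\le C$.
\end{IEEEproof}

\section{Conclusions}
When simulation is judged by $\frac1nD(P^n\|Q)$, a reliable
Gray-Wyner code with total rate near the entropy is, after slight
noise, already a good generator with the same common rate. For
memoryless sources on finite alphabets, both operational meanings in
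Theorem~\ref{thm:main} then follow from one converse and one
covering.

\appendix
We prove the three inequalities in \eqref{eq:cycle}. Besides basic
properties of entropy \cite[Ch.~2]{CT} and the weak law of large
numbers, we use one fact: the convex hull of a compact subset of
$\mathbb{R}^d$ is compact \cite[Thm.~17.2]{Rock}.

For a distribution $p$ on $\cZ$ with marginals $p_1,\dots,p_N$, let
\[
T(p)=\sum_{i=1}^NH(p_i)-H(p).
\]
This function is continuous and nonnegative, and it vanishes exactly
when $p$ is a product. For a $\cZ$-valued variable $Y$, let $T(Y|U)$
be the average over $U$ of $T$ at the conditional law of $Y$.

\begin{lemma}\label{lem:limit}
Let $(Y_k,U_k)$, $k\ge1$, be finite-valued pairs with $Y_k\in\cZ$. If
$P_{Y_k}\to P$, $T(Y_k|U_k)\to0$ and $\limsup_kI(Y_k;U_k)\le R$, then
$C\le R$.
\end{lemma}

\begin{IEEEproof}
The convex hull $K$ of all points $(p,H(p),T(p))$ is compact, and it
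contains $(P_{Y_k},H(Y_k|U_k),T(Y_k|U_k))$. A subsequence of these
points converges to some $(P,h,0)\in K$ with $H(P)-h\le R$. Write
the limit as a finite convex combination
\[
(P,h,0)=\sum_w\lambda_w\big(p_w,H(p_w),T(p_w)\big),\quad\lambda_w>0.
\]
Every $T(p_w)$ is zero. So the joint law $\lambda_wp_w(z)$ has
marginal $P$, satisfies \eqref{eq:ci}, and has
$I(Z;W)=H(P)-h\le R$.
\end{IEEEproof}

\subsection{Proof of $C\le C_2$}
\begin{theorem}[Converse]\label{thm:conv}
If $R$ satisfies the condition of Definition 4, then $R\ge C$.
\end{theorem}

\begin{IEEEproof}
Take a generator with $M\le2^{nR}$ and $\Delta\le\epsilon$. Draw
$Z^n$ from the source law $P^n$, and then draw $V$ from the posterior
$Q(v|Z^n)$ of \eqref{eq:Q}. The posterior is defined because $\Delta$
is finite. Then
\begin{align}
n\Delta&=\E\log\frac{P^n(Z^n)\,Q(V|Z^n)}{Q(V,Z^n)}\notag\\
&=\log M-H(V,Z^n)+\sum_{i=1}^N\E\log\frac1{q_i(X_i^n|V)}\notag\\
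&\ge\sum_{i=1}^NH(X_i^n|V)-H(Z^n|V),\label{eq:gap}
\end{align}
since $H(V)\le\log M$ and cross entropy is at least entropy.

Let $J$ be independent and uniform on $[n]$, and put
$U=(V,J,Z^{J-1})$. Then $Z_J\sim P$. By the chain rule, and because
conditioning does not increase entropy,
\[
H(Z^n|V)=nH(Z_J|U),\quad H(X_i^n|V)\ge nH(X_{iJ}|U).
\]
With \eqref{eq:gap}, these give
\[
T(Z_J|U)\le\epsilon,\qquad I(Z_J;U)=\frac1nI(Z^n;V)\le R.
\]
Let $\epsilon\to0$ and apply Lemma~\ref{lem:limit}.
\end{IEEEproof}

\subsection{Proof of $C_1\le C$}
\begin{theorem}[Achievability]\label{thm:ach}
If $R>C$ and $\epsilon>0$, then for all large $n$ some code satisfies
\eqref{eq:code}.
\end{theorem}

\begin{IEEEproof}
Choose $W$ satisfying \eqref{eq:ci} with $I=I(Z;W)<R$. Put
\[
r_0=I+2\delta,\qquad r_i=H(X_i|W)+\delta\quad(i\in[N]),
\]
and $M_i=\lfloor2^{nr_i}\rfloor$ for $0\le i\le N$. By \eqref{eq:ci},
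$\sum_{i=0}^Nr_i=H(Z)+(N+2)\delta$. Fix $\delta>0$ with $r_0\le R$
and $(N+2)\delta\le\epsilon$. Both rate conditions in
\eqref{eq:code} then hold.

{\em Covering}: Let $(Z^n,W^n)$ consist of i.i.d.\ copies of $(Z,W)$.
To each value $w^n$ attach the box
\[
B(w^n)=\prod_{i=1}^N\big\{x_i^n:P(x_i^n|w^n)\ge2^{-nr_i}\big\},
\]
whose $i$th side has at most $M_i$ elements. Start with $S=\cZ^n$.
As long as some box has $P^n(S\cap B(w^n))\ge2^{-nr_0}$, select it
and delete its points from $S$. Each step deletes probability at
least $2^{-nr_0}$, so at most $M_0$ boxes are selected. From now on
$S$ is the set that remains.

{\em Encoding and decoding}: For $z^n\notin S$, the common message
names a selected box containing $z^n$, and the $i$th private message
gives the position of $x_i^n$ in its $i$th side. Decoder $i$ reads
off $x_i^n$. All other values of $f$ and $g_i$ are arbitrary. Hence
$P_e\le P^n(S)$.

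{\em Error analysis}: Let $G$ be the event that
\[
Z^n\in B(W^n)\quad\text{and}\quad
P(Z^n|W^n)\le2^{n(I+\delta)}P^n(Z^n).
\]
It says that each of $N+1$ averages of i.i.d.\ terms exceeds its mean
by at most $\delta$, so $\Pr(G)\to1$. For each $w^n$, the stopping
rule gives
\begin{align*}
\Pr\{Z^n\in S,\,G\mid w^n\}
&\le2^{n(I+\delta)}P^n(S\cap B(w^n))\\
&<2^{-n\delta}.
\end{align*}
Therefore $P_e\le\Pr(G^c)+2^{-n\delta}\to0$.
\end{IEEEproof}

\subsection{Proof of $C_2\le C_1$}
\begin{theorem}[Conversion]\label{thm:red}
Let $0<\epsilon<1$. A code satisfying \eqref{eq:code} yields an
$(n,M_0,\Delta)$ generator with
\begin{equation}\label{eq:red}
\Delta\le\epsilon+N\log\frac1{1-\epsilon}
+N\epsilon\log\frac{|\cZ|}{\epsilon}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The common input $m_0$ is uniform on $[M_0]$. Processor $i$ draws
$m_i$ uniformly from $[M_i]$ and computes $g_i(m_0,m_i)$. It then
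replaces each letter, independently and with probability $\epsilon$,
by a uniform letter of $\cX_i$.

Let $d(z^n)$ be the number of the $nN$ letters that the code decodes
wrongly when the source block is $z^n$. Under $P^n$ we have
$\E d(Z^n)\le nNP_e\le nN\epsilon$. The generator outputs $z^n$
whenever $(m_0,\dots,m_N)=f(z^n)$, every correct letter is kept, and
every wrong letter is replaced by the right one. Hence
\[
Q(z^n)\ge\frac{(1-\epsilon)^{nN}}{M_0M_1\cdots M_N}
\Big(\frac{\epsilon}{|\cZ|}\Big)^{d(z^n)}.
\]
Substitute this into $\Delta=-\frac1n\E\log Q(Z^n)-H(Z)$, where
$Z^n\sim P^n$, and use the bound on the total rate in
\eqref{eq:code}.
\end{IEEEproof}

The right side of \eqref{eq:red} tends to $0$ with $\epsilon$, so
$C_2\le C_1$. Together with Theorems \ref{thm:conv} and
\ref{thm:ach}, this closes the cycle \eqref{eq:cycle} and proves
Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
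\bibitem{Wyner} A.~D. Wyner, ``The common information of two
dependent random variables,'' {\em IEEE Trans. Inf. Theory},
vol.~21, no.~2, pp.~163--179, 1975.

\bibitem{LXC} W.~Liu, G.~Xu, and B.~Chen, ``The common information of
$N$ dependent random variables,'' in {\em Proc. Allerton Conf.
Communication, Control, and Computing}, 2010; arXiv:1010.3613.

\bibitem{YTbook} L.~Yu and V.~Y.~F. Tan, ``Common information, noise
stability, and their extensions,'' {\em Found. Trends Commun. Inf.
Theory}, vol.~19, 2022; arXiv:2211.01788.

\bibitem{GW} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple
network,'' {\em Bell Syst. Tech. J.}, vol.~53, no.~9,
pp.~1681--1721, 1974.

\bibitem{EK} A.~El Gamal and Y.-H. Kim, {\em Network Information
Theory}. Cambridge University Press, 2011.

\bibitem{LE} C.~T. Li and A.~El Gamal, ``Strong functional
representation lemma and applications to coding theorems,''
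{\em IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018;
arXiv:1701.02827.

\bibitem{XLC} G.~Xu, W.~Liu, and B.~Chen, ``Wyner's common
information: Generalizations and a new lossy source coding
interpretation,'' arXiv:1301.2237, 2013.

\bibitem{Hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic
formulas in channel resolvability and identification capacity and
their application to the wiretap channel,'' {\em IEEE Trans. Inf.
Theory}, vol.~52, no.~4, pp.~1562--1575, 2006.

\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' {\em IEEE
Trans. Inf. Theory}, vol.~59, no.~11, 2013; arXiv:1208.4415.

\bibitem{HK} J.~Hou and G.~Kramer, ``Informational divergence
approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{YT} L.~Yu and V.~Y.~F. Tan, ``Wyner's common information
under R\'enyi divergence measures,'' {\em IEEE Trans. Inf. Theory},
vol.~64, no.~5, 2018; arXiv:1709.02168. Corrections concerning
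orders above $1$: arXiv:1810.02534.

\bibitem{Yu} L.~Yu, ``R\'enyi common information for doubly symmetric
binary sources,'' arXiv:2407.06132, 2024.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\em Elements of
Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Feinstein} A.~Feinstein, ``A new basic theorem of
information theory,'' {\em Trans. IRE Prof. Group Inf. Theory},
vol.~4, no.~4, pp.~2--22, 1954.

\bibitem{Lovasz} L.~Lov\'asz, ``On the ratio of optimal integral and
fractional covers,'' {\em Discrete Math.}, vol.~13, pp.~383--390,
1975.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change
of measure arguments,'' {\em IEEE Trans. Inf. Theory}, vol.~66,
no.~2, 2020; arXiv:1805.04625.

\bibitem{Wits} H.~S. Witsenhausen, ``Values and bounds for the common
information of two discrete random variables,'' {\em SIAM J. Appl.
Math.}, vol.~31, no.~2, pp.~313--333, 1976.

\bibitem{Rock} R.~T. Rockafellar, {\em Convex Analysis}. Princeton
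University Press, 1970.
\end{thebibliography}
\end{document}
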